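# Safe Iterative Learning of Controllable Lipschitz Systems in a Number of Trials Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative learning control can enforce hard constraints on a system with unknown Lipschitz dynamics by surrounding its predictions with a tube. When the Lipschitz bound exceeds one, the tube grows exponentially with the horizon $T$, and so does the number of trials. We show that this growth is avoidable for every uniformly locally controllable plant, however large the bound. Our scheme starts from one repeatable trajectory and never violates the constraints. After $O(T+\varepsilon^{-d})$ trials, it certifies an average cost within $\varepsilon+O(\bar w)$ of the best that any slightly more cautious scheme could reach in any number of trials. Here $d\ge2$ is the number of arguments of the unknown term and $\bar w$ is the noise bound. The noise and the repeatability error must be below a fraction of the constraint margin that does not depend on $T$. The order $T+\varepsilon^{-d}$ is minimax optimal. Controllability cannot be dropped: for a noise-free linear plant and a Lipschitz bound above one, safely learning a nontrivial reference takes $\Theta(T)$ trials if the plant is controllable and exponentially many otherwise, even if it is stable.

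## I. Introduction

Iterative learning control (ILC) uses past executions of a task to improve the next one [1]. Each execution costs time on a real machine and must respect its constraints. The central questions are therefore how much performance can be learned safely, and in how many trials.

Constraint satisfaction during learning is available for uncertain linear models [2] and for known nonlinear models [3]. Zuliani, Balta, Rupenyan and Lygeros [4] treat an unknown, time-varying term that is only assumed to be $m$-Lipschitz in the state. Starting from one feasible trajectory, they combine set-membership estimation with tube-based predictive control. Their convergence theorem requires a realizable reference and inactive tightened constraints, and it gives no rate. They also identify the conservatism of Lipschitz tubes as a limitation. It is a severe one: for $m>1$, their scheme needs at least of the order of $m^{T-t}$ trials to move the state at time $t$ by a fixed amount (Remark 2).

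The same obstacle appears in safe exploration. Prajapat et al. [5] obtain near-optimality among the safe policies connected to an initial one, for kernel models with a known invariant safe set. Their required model accuracy is divided by a Lipschitz propagation factor, which is exponential in the horizon when the closed-loop Lipschitz constant exceeds one. The methods of [6], [7] impose constraints in expectation. The analysis in [7] uses Gaussian noise to avoid the exponential factor, and notes that a Lipschitz analysis would bring it back. Yang, Zheng and Li [8] describe the limit of safe exploration under a Lipschitz prior as an equilibrium between a feasible zone and an uncertain model. Each of their rounds treats all transitions in the current zone as measured, so it does not bound the number of trials.

We are not aware of an earlier bound that is polynomial in the horizon for hard constraints and merely Lipschitz dynamics, without contraction or a robustly stabilizing feedback.

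#### Contribution

We show that under local controllability, what can be learned safely at all can be learned in $O(T)$ trials, up to any fixed margins and accuracy.

1. We compare against every scheme that keeps a margin $\delta$ from the constraints and is safe for the Lipschitz bound $m+\gamma$. For sufficiently small noise and repeatability error, our scheme matches the best cost of any such competitor, up to $\varepsilon+O(\bar w)$, after $O(T+\varepsilon^{-d})$ trials (Theorem 1). A logarithm appears in the second term when $d=1$. The scheme needs no invariant set, no stabilizing gain and no knowledge of the controllability constants. The reference need not be realizable.
2. If the Lipschitz bound exceeds the true constant by more than one, every safe scheme needs $\Omega(T)$ trials to move the first half of the trajectory, even without noise. It needs exponentially many if the reachable states lie in a hyperplane (Theorem 2).
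3. The order $T+\varepsilon^{-d}$ is minimax optimal for $d\ge2$ (Theorem 3).

These results count trials. Between trials the scheme performs dynamic programming over the state space, and we make no claim of computational efficiency.

Several ingredients are known. We use Lipschitz set-membership estimates [4], [10], minimax reachability [11], and the exploration and counting argument of [12], [13]. Benchmarks defined by repeated safe expansion appear in [8], [9]. Working backward in time is familiar from funnel composition with a known model [14] and from unconstrained learning with resets to a demonstration [15]. The lower bounds build a Lipschitz function along the trajectory, as in [16], and hide bumps, as in [17]. The new steps are Lemmas 7 and 8. The first enlarges a thin certified tube to a fixed radius. The second converts any competitor's safety certificate into a tube whose width does not depend on $T$.

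#### Outline

Section II states the problem and Section III recasts it as a game. Section IV gives the scheme, which Section V analyzes. Section VI proves the lower bounds, and Section VII applies both bounds to two examples. The proof of Theorem 1 is in the Appendix.

#### Notation

All norms, distances and Lipschitz constants refer to the $\infty$-norm. The closed ball is $\mathcal B(x,r)$, with $\mathcal B(r)=\mathcal B(0,r)$. The Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$. We write $[a]_+=\max\{a,0\}$. Time intervals contain integers only, and a maximum over an empty time interval is zero. Two trajectories are *within $e$* of each other if this holds at every time.

## II. Problem formulation

In trial $k$, the system evolves as

$$
x_k(t+1)=g_t(z_k(t))+f_t(Ez_k(t))+w_k(t),\qquad 0\le t<T. \tag{1}
$$

Here $z=(x,u)\in\mathbb R^n\times\mathbb R^p$, the state $x$ is measured, and $E$ selects $d\ge1$ coordinates of $z$. We write $F_t(z)=g_t(z)+f_t(Ez)$. At the final time of any trajectory, $z$ stands for $x$ alone. Every trial must satisfy $z_k(t)\in\mathcal Z_t$ for $0\le t\le T$.

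The model of [4] has $g_t(z)=A(t)x+B(t)u$ and $Ez=x$. The choice $g_t=0$, $E=I$ is model-free.

**Assumption 1.** The maps $g_t$ are known and $L_g$-Lipschitz. The maps $f_t:\mathbb R^d\to\mathbb R^n$ are unknown and $m$-Lipschitz, with $m$ known. For known $\bar x$ and $\bar w\ge0$, we have $\|x_k(0)-\bar x\|\le\bar w$ and $\|w_k(t)\|\le\bar w$. The sets $\mathcal Z_t$ are known, compact and of diameter at most $D$.

The noise may be adversarial. A *segment* on $[s,s']$ is a solution of (1) on that interval, with the true $f$ and admissible noise. It *lies in* a family of sets $\mathcal A$ if $z(t)\in\mathcal A_t$ for $s\le t<s'$, and also for $t=T$ when $s'=T$. A *run* is a segment on $[0,T]$ with an admissible initial state. A *policy* chooses each input from the states seen so far in the trial.

**Assumption 2.** A run $z_0$ has been recorded. We know a policy $\pi_0$ and a number $\sigma\ge\bar w$ such that all runs under $\pi_0$ are within $\sigma$ of $z_0$, and $\mathcal B(z_0(t),\sigma)\subseteq\mathcal Z_t$ for all $t$.

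This plays the role of the initial tube in [4]. Without noise it only asks for one feasible trajectory, since repeating its inputs gives $\sigma=0$.

For the analysis, fix $\delta>0$ and sets $\mathcal Y_t\ni z_0(t)$ with

$$
\mathcal Y_t^\delta:=\mathcal Y_t\oplus\mathcal B(\delta)\subseteq\mathcal Z_t .
$$

The default choice is $\mathcal Y_t=\mathcal Z_t\ominus\mathcal B(\delta)$. Smaller sets can be used if the plant is controllable on only part of $\mathcal Z$.

**Assumption 3** (Uniform local controllability). There are an integer $\nu\in[1,T]$ and $\kappa\ge1$ with the following property. Let $z$ be a segment on $[s,s+\nu]$ lying in $\mathcal Y^\delta$. Let $0\le e\le\delta$, $a\in\mathcal B(x(s),e)$ and $b\in\mathcal B(x(s+\nu),e)$. Then some segment on $[s,s+\nu]$ with the same noise goes from $a$ to $b$ and is within $\kappa e$ of $z$.

This concerns only the true plant, and other models consistent with the data may be unstabilizable. For example, let $g_t=Ax+Bu$ with $(A,B)$ controllable, let $Ez=x$, and let $f_t$ take values in the range of $B$. The input can then cancel increments of $f_t$, so the assumption holds with $\nu=n$ for every $m$.

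The cost of a trajectory is

$$
J(z)=\frac1T\sum_{t=0}^{T}\ell_t(z(t)),
$$

where each $\ell_t$ is known and $1$-Lipschitz on $\mathcal Z_t$. After scaling, this includes quadratic tracking of any bounded reference.

A safe scheme may be unable to reach some feasible runs. We therefore compare against those that can be reached. Fix $\gamma\in(0,1]$.

**Definition 1.** A run $z$ is *certifiable from* runs $z^0,\dots,z^{j-1}$ if some policy has two properties under the initial state and noise of $z$:

- it generates $z$ on the true plant;
- it keeps the trajectory in $\mathcal Y$ whenever $f$ is replaced by $(m+\gamma)$-Lipschitz maps $f'_t$ with $f'_t(Ez^i(t))=f_t(Ez^i(t))$ for all $i<j$ and $t<T$.

A run is *attainable* if it belongs to a finite sequence $z^0=z_0,z^1,\dots$ in which each later run is certifiable from its predecessors.

**Problem $\mathcal P$.** Without ever violating the constraints, find a policy whose worst-case cost is at most slightly above

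$$
J^\star:=\inf\{J(z):z\text{ is attainable}\}.
$$

**Proposition 1.** Under Assumption 1, the following runs are attainable:

1. every run generated by a deterministic scheme that keeps all trials in $\mathcal Y$ for all $(m+\gamma)$-Lipschitz maps agreeing with $f$ along $z_0$;
2. every run joined to $z_0$ by a continuous path of runs lying in the interior of $\mathcal Y$.

*Proof.* For the first claim, fix the noise and initial states of all trials. If $f'$ agrees with $f$ along the first $j$ runs, the scheme sees the same data under both. It therefore chooses the same next policy, and this policy satisfies Definition 1.

For the second claim, compactness gives the path a uniform margin inside $\mathcal Y$. Take runs $z,z'$ on the path within $h$ of each other. Apply the inputs, noise and initial state of $z'$ to an $(m+\gamma)$-Lipschitz model that agrees with $f$ along $z$. The deviation from $z'$ satisfies $e(0)=0$ and

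$$
e(t+1)\le(L_g+m+1)e(t)+(2m+1)h.
$$

For small $h$ it stays below the margin, so $z'$ is certifiable from $z$. A fine subdivision of the path gives the claim. ∎

The sequences in Definition 1 can be arbitrarily long. They use exact values of $f$, and their policies may be tailored to $f$ and to the noise.

## III. Problem reformulation

### A. Set estimates

After trial $k$, the measurements $y_j(t)=x_j(t+1)-g_t(z_j(t))$, $j\le k$, are available. Define the *successor set* and the *novelty* of a point $z$ by

$$
\Gamma_{k,t}(z)=g_t(z)+\bigcap_{j=0}^k\mathcal B\big(y_j(t),\,2\bar w+m\|Ez-Ez_j(t)\|\big),
$$

$$
\xi_{k,t}(z)=\min_{j\le k}\|Ez-Ez_j(t)\| .
$$

The novelty is $1$-Lipschitz in $z$. Both quantities decrease with $k$, and we omit $k$ when it is fixed. A *play* is a trajectory with $x(t+1)\in\Gamma_t(z(t))$ at each step.

**Lemma 1.** Let Assumption 1 hold and set $L=\max\{4,L_g+2m\}$. Every segment is a play. Moreover, for $x'\in\Gamma_t(z)$, any $\tilde z$ and $\|w\|\le\bar w$,

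$$
\|x'-F_t(\tilde z)-w\|\le L\big(\|z-\tilde z\|+\bar w+\min\{\xi_t(z),\xi_t(\tilde z)\}\big). \tag{2}
$$

*Proof.* We have $\|y_j(t)-f_t(Ez_j(t))\|\le\bar w$. This gives the first claim, and also

$$
\|x'-g_t(z)-f_t(Ez_j(t))\|\le3\bar w+m\|Ez-Ez_j(t)\| \tag{3}
$$

for every $j\le k$. The left side of (2) is therefore at most

$$
L_g\|z-\tilde z\|+4\bar w+m\|Ez-Ez_j(t)\|+m\|E\tilde z-Ez_j(t)\|.
$$

Choose $j$ attaining the smaller novelty and use the triangle inequality. ∎

### B. Robust constraint satisfaction

Set $\mathcal V_T=\mathcal Z_T$ and define backward in time

$$
\mathcal S_t=\{z\in\mathcal Z_t:\Gamma_t(z)\subseteq\mathcal V_{t+1}\},\qquad
\mathcal V_t=\{x:(x,u)\in\mathcal S_t\text{ for some }u\}. \tag{4}
$$

From a point of $\mathcal S_t$, the inputs can keep every play in $\mathcal Z$. Conversely, suppose that some policy keeps every play starting with $z(t)=z$ in $\mathcal Z$ until it enters a set $\mathcal V_{t'}$, $t'>t$. Then backward induction gives $z\in\mathcal S_t$. The time $t'$ may depend on the play. We use this criterion repeatedly.

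### C. Certification with exact data

Given runs $z^0,\dots,z^{j-1}$ and a run $z^\circ$ with noise $w^\circ$, let

$$
\Gamma^*_t(z)=g_t(z)+w^\circ(t)+\bigcap_{i<j}\mathcal B\big(f_t(Ez^i(t)),\,(m+\gamma)\|Ez-Ez^i(t)\|\big). \tag{5}
$$

This box contains $F_t(z)+w^\circ(t)$. Define $\mathcal S_t^*$ and $\mathcal V^*_t$ by (4), with $\Gamma^*$ and $\mathcal Y$ in place of $\Gamma$ and $\mathcal Z$.

**Lemma 2.** If $z^\circ$ is certifiable from $z^0,\dots,z^{j-1}$, then $z^\circ(t)\in\mathcal S^*_t$ for all $t<T$. This also holds when $\gamma=0$ and $\mathcal Y=\mathcal Z$.

*Proof.* McShane's theorem [18] states that a real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Applied coordinatewise, it shows that each point of $\Gamma_\tau^*(z)$ is the successor of $z$ under some $f'_\tau$ allowed in Definition 1.

Suppose $z^\circ(t)\notin\mathcal S_t^*$. Run the certifying policy with $f'_\tau=f_\tau$ for $\tau<t$. From time $t$ on, while $z(\tau)\in\mathcal Y_\tau\setminus\mathcal S^*_\tau$, choose $f'_\tau$ so that $x(\tau+1)\notin\mathcal V^*_{\tau+1}$. No input can then return the trajectory to $\mathcal S^*$. It leaves $\mathcal Y$ by time $T$, a contradiction. ∎

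## IV. Safe iterative learning scheme

Let $\mathcal X_0=\mathcal B(\bar x,\bar w)$ and $\mathcal X_s=\mathcal B(x_0(s),\sigma)$ for $1\le s\le T$. A *plan* $(s,\pi)$ applies $\pi_0$ before time $s$ and the policy $\pi$ from then on. Its plays are those that start in $\mathcal X_s$ at time $s$ and follow $\pi$. The plan is *safe* if all its plays lie in $\mathcal Z$.

The scheme uses three problems, each built from the data of trials $0,\dots,k$. The first seeks one novel point, the second seeks novelty along the whole horizon, and the third optimizes the cost.

**Problem $\mathcal P_{\max}$.**

$$
\omega_k=\max_{(s,\pi)\text{ safe}}\ \inf_{\text{plays }z}\ \max_{s\le t<T}\xi_{k,t}(z(t)).
$$

**Problem $\mathcal P_{\rm sum}$.**

$$
\Omega_k=\max_{(s,\pi)\text{ safe}}\ \inf_{\text{plays }z}\ \sum_{s\le t<T}\xi_{k,t}(z(t)).
$$

**Problem $\mathcal P_{\rm cost}$.**

$$
\bar J_k=\min_{(0,\pi)\text{ safe}}\ \sup_{\text{plays }z}J(z),
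$$

with $\bar J_k=\infty$ if no plan with $s=0$ is safe.

**Algorithm 1.** For $k=0,1,2,\dots$

1. Construct $\Gamma_{k,t}$ and $\xi_{k,t}$.
2. Solve $\mathcal P_{\rm cost}$. If it is feasible, store its solution as the *certified policy*.
3. Solve $\mathcal P_{\max}$ if $k$ is even and $\mathcal P_{\rm sum}$ if $k$ is odd.
4. Apply the plan from step 3 in trial $k+1$ and record the run.

The algorithm has no tuning parameters and does not use $\mathcal Y,\delta,\gamma,\nu$ or $\kappa$. Its trials are chosen for information and can have a high cost. The performance guarantees concern the certified policy, which can be applied at any stage once it exists.

## V. Analysis

### A. Recursive feasibility and constraint satisfaction

**Proposition 2.** Under Assumptions 1 and 2, $\mathcal P_{\max}$ and $\mathcal P_{\rm sum}$ always have optimal solutions, and $\mathcal P_{\rm cost}$ has one whenever it is feasible. Every safe plan satisfies the constraints on the true plant.

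*Proof.* The plan with $s=T$ is safe. Under any safe plan, Assumption 2 gives constraint satisfaction before time $s$, and it gives $x(s)\in\mathcal X_s$. The rest of the run is a play by Lemma 1, so it lies in $\mathcal Z$.

To see that optima are attained, let $*$ denote maximum or addition, and consider the dynamic program

$$
W_T=0,\qquad W_t(x)=\max_{u:(x,u)\in\mathcal S_t}\Big(\xi_t(x,u)*\inf_{x'\in\Gamma_t(x,u)}W_{t+1}(x')\Big).
$$

The set $\Gamma_t(z)$ is a nonempty box with continuous endpoints. It thus equals $\{G_t(z,\theta):\theta\in[0,1]^n\}$ for a continuous $G_t$. By backward induction, $\mathcal S_t$ and $\mathcal V_t$ are compact, the maximized function and $W_t$ are upper semicontinuous, and the maximum is attained. It remains to maximize $\inf_{\mathcal X_s}W_s$ over the finitely many $s$ with $\mathcal X_s\subseteq\mathcal V_s$. The same argument with rewards $-\ell_t/T$ applies to $\mathcal P_{\rm cost}$. ∎

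### B. Non-degrading performance

**Proposition 3.** Under Assumptions 1 and 2, $\bar J_{k+1}\le\bar J_k$. Every run of the certified policy stored at step $k$ has cost at most $\bar J_k$.

*Proof.* New data only remove plays, and every run is a play. ∎

### C. Convergence to optimal performance

Let $\psi_d(k)=k^{-1}\sum_{i=1}^k i^{-1/d}$. Then $\psi_d(k)\le2k^{-1/d}$ for $d\ge2$, and $\psi_1(k)\le(1+\log k)/k$.

**Theorem 1.** Let Assumptions 1–3 hold. There are constants $c,C>0$, depending only on $L_g,m,\nu,\kappa$, such that if $\sigma\le c\gamma\delta$, then Algorithm 1 satisfies

$$
\bar J_k\le J^\star+C\big(\bar w+D\,\psi_d(k)\big)
\qquad\text{for all}\quad k\ge4T\Big(1+\frac{D}{c\gamma\delta}\Big)^d
$$

and for every realization of the noise.

*Proof.* See the Appendix. ∎

The horizon enters only through the linear waiting time. The noise tolerance and the subsequent rate do not depend on it. The theorem holds for all admissible $\mathcal Y,\delta,\gamma$ at once, which gives convergence to optima on the boundary of the constraints.

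**Corollary 1.** Let Assumptions 1 and 2 hold with $\bar w=\sigma=0$. Let Assumption 3 hold with $\mathcal Y_t=\mathcal Z_t\ominus\mathcal B(\delta)$ for all small $\delta$. Suppose that some minimizer of $J$ over all feasible runs is a limit of runs joined to $z_0$ by paths of runs in the interior of $\mathcal Z$. Then $\bar J_k$ converges to the optimal cost under perfect model knowledge.

*Proof.* Each such path lies in the interior of $\mathcal Z\ominus\mathcal B(\delta)$ for small $\delta$. By Proposition 1 and Theorem 1, $\lim_k\bar J_k$ is at most the cost of its endpoint, and hence at most the optimal cost. Proposition 3 gives the reverse inequality. ∎

**Remark 1.** Suppose that $f_t$ and $\mathcal Z_t$, $t<T$, are known to be independent of $t$. Then $\Gamma_t$ and $\xi_t$ can use the measurements from all times. With the same $J^\star$, Theorem 1 then holds without the factor $T$, as shown at the end of the Appendix.

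## VI. Lower bounds

In this section and the next, $\bar w=\sigma=0$ and $Ez=x$. A *safe scheme* is any deterministic rule that selects a policy from the past runs and satisfies the constraints in all trials, for every $m$-Lipschitz $f'$ agreeing with $f$ along $z_0$. Algorithm 1 is a safe scheme, and it remains one if it switches to its certified policy.

Let $\mathcal R_t$ be the set of states that runs can take at time $t$. For $\alpha\in(0,1]$, a set is *$\alpha$-porous* if every ball $\mathcal B(x,h)$ contains a point at distance at least $\alpha h$ from it. Every subset of a hyperplane $\{v^\top x=b\}$, $\|v\|_1=1$, is $1$-porous, because $v^\top x$ ranges over an interval of length $2h$ on the ball.

**Theorem 2.** Let Assumption 1 hold, and let every $f_t$ be $(m-\mu)$-Lipschitz for some $\mu>1$. Suppose that a safe scheme achieves $\|x_k(t)-x_0(t)\|\ge\Delta>0$ for some $t<T$.

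1. For every $\theta\in(1/\mu,1)$, with $q=((\mu\theta)^n-1)/n$,
$$
k\ge q\Big((T-t)\log\frac1\theta-\log\frac{qD}{\Delta}\Big).
$$
2. If every $\mathcal R_\tau$ is $\alpha$-porous, then
$$
k\ge\frac{\Delta}{D}(\alpha\mu)^{T-t}.
$$

*Proof.* Form the sets (4) from the scheme's own data. Lemma 2, with $\gamma=0$ and $\mathcal Y=\mathcal Z$, gives $z_{k+1}(t)\in\mathcal S_{k,t}$ for all $k$ and $t<T$. The slack in the Lipschitz bound gives

$$
\mathcal B\big(F_t(z),\mu\,\xi_{k,t}(z)\big)\subseteq\Gamma_{k,t}(z)\subseteq\mathcal V_{k,t+1}\qquad\text{for }z\in\mathcal S_{k,t}. \tag{6}
$$

*First claim.* Put $a=1+1/q$ and $h_k(t)=Da^k\theta^{T-t}$. We show by backward induction on $t$ that, for all $k$, the set $\mathcal V_{k,t}$ contains no ball of radius greater than $h_k(t)$. This holds at $t=T$.

Assume it at $t+1$. By (6), points of $\mathcal S_{k,t}$ have novelty at most $\varrho_k:=h_k(t+1)/\mu$. Hence

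$$
\mathcal V_{k,t}\subseteq\bigcup_{j=0}^k\mathcal B(x_j(t),\varrho_k).
$$

The center $x_{j+1}(t)$ is within $\varrho_j=a^{j-k}\varrho_k$ of an earlier center. Its cube therefore adds volume at most $n\varrho_j(2\varrho_k)^{n-1}$ to the union. Since $\sum_{j<k}a^{j-k}\le q$, the union has volume at most

$$
(2\varrho_k)^n(1+nq)=(2\mu\theta\varrho_k)^n=(2h_k(t))^n.
$$

This completes the induction. It follows that

$$
\Delta\le\sum_{j<k}\varrho_j\le q\varrho_k\le qD\,e^{k/q}\theta^{T-t},
$$

and taking logarithms proves the claim.

*Second claim.* If $\mathcal V_{k,t}$ contains a ball of radius $h$, it contains a state of novelty at least $\alpha h$. By (6), $\mathcal V_{k,t+1}$ then contains a ball of radius $\alpha\mu h$. Thus all balls in $\mathcal V_{k,t+1}$ have radius at most $D(\alpha\mu)^{-(T-t-1)}$. Using (6) again, every trial has novelty at most $D(\alpha\mu)^{-(T-t)}$ at time $t$. Summing over the trials proves the claim. ∎

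If $\mu^n>e$, the choice $\theta=e^{-1/n}$ makes the coefficient of $T-t$ in the first claim equal to $(\mu^n/e-1)/n^2$. So the factor multiplying $T$ in Theorem 1 must be exponential in the dimension.

**Remark 2.** In the scheme of [4] with a constant bound $m$, the tube radius is multiplied by at least $m$ per step. One step after time $t$, it is at least $m\|x_k(t)-x_k^{\rm ref}(t)\|$, where $x_k^{\rm ref}(t)$ is a state measured in an earlier trial. The final tube must fit in the terminal constraint set. Therefore

$$
\|x_k(t)-x_0(t)\|\le kD\,m^{-(T-t)}
$$

on every plant, including controllable ones.

## VII. Examples

### A. Linear plants

Let $g_t=Ax+Bu$, $m>1$, $T\ge n$, $z_0=0$ and $\mathcal Z_t=\mathcal B(1)$. The true $f$ is zero, but a scheme must be safe for all $m$-Lipschitz maps with $f'_t(0)=0$. Fix $\varepsilon>0$. Let $z^{\rm ref}$ be a run in $\mathcal B(1/4)$ that is nontrivial in the sense that

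$$
\frac1T\sum_{t\le T/2}\|x^{\rm ref}(t)\|\ge2\varepsilon,
$$

and set $\ell_t(z)=\|x-x^{\rm ref}(t)\|$.

**Corollary 2.** If $(A,B)$ is controllable, the least number of trials in which a safe scheme achieves $J\le\varepsilon$ is $\Theta(T)$, with constants depending on $A,B,m,\varepsilon$. Otherwise it is at least $(\varepsilon/2)\,m^{T/2}$.

*Proof.* A run with $J\le\varepsilon$ has $\|x(t)\|\ge\varepsilon$ for some $t\le T/2$. Both lower bounds follow from Theorem 2 with $\mu=m$ and $D=2$, since the reachable states of an uncontrollable pair lie in a hyperplane.

For the upper bound, take $\mathcal Y_t=\mathcal B(1/2)$, $\delta=1/2$ and $\gamma=1$. The path $\theta z^{\rm ref}$, $\theta\in[0,1]$, gives $J^\star=0$ by Proposition 1. Apply Theorem 1 and execute the certified policy. ∎

### B. A fully actuated plant

Let $n\ge2$, $m>1$, $z_0=0$ and

$$
x(t+1)=u(t)+f_t(x(t)),\qquad \|x\|\le4,\quad\|u\|\le4+4m .
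$$

Take $\delta=\gamma=1$ and the default $\mathcal Y$. Every $m$-Lipschitz $f$ with $f_t(0)=0$ satisfies Assumption 3 with $\nu=1$ and $\kappa=1+m$. With $Q=[1,2]^n$, let

$$
\ell_t(z)=\tfrac13\big([u]_1-[x]_1+\operatorname{dist}(x,Q)\big),
$$

where $[\cdot]_1$ is the first coordinate and the input term is omitted at $t=T$. Let $N(T,\varepsilon)$ be the least $k\ge1$ for which some safe scheme achieves $J\le J^\star+\varepsilon$ within $k$ trials for every such $f$.

**Theorem 3.** For $T\ge2$ and $0<\varepsilon<1/18$, we have $N(T,\varepsilon)=\Theta(T+\varepsilon^{-n})$, with constants depending only on $n$ and $m$.

*Proof.* Theorem 1 gives the upper bound. For the lower bound, note that every run satisfies

$$
3TJ=\sum_{t=0}^T\operatorname{dist}(x(t),Q)-\sum_{t<T}[f_t(x(t))]_1 .
$$

Every state sequence in $\mathcal B(2)$ with $x(0)=0$ defines an attainable run. Indeed, scaling the states toward zero gives a path of runs with $\|u\|\le2+2m$.

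For $f=0$, we have $3TJ^\star=1$. A run with $\|x(t)\|<1/2$ for all $t\le T/2$ has $J-J^\star\ge\lfloor T/2\rfloor/(6T)\ge1/18$. Theorem 2 thus gives $N=\Omega(T)$.

Next, run any safe scheme for $k$ trials on $f=0$. Divide $Q$ into $M^n>k$ equal cubes, where $M=\lfloor k^{1/n}\rfloor+1\le2k^{1/n}$. At each $t\in[1,T-1]$, the interior of some cube is unvisited. Let $a_t$ be its center, and replace the first coordinate of $f_t$ by

$$
m\big[1/(2M)-\|x-a_t\|\big]_+ .
$$

The first $k$ trials are unchanged and have $3TJ\ge1$. Visiting the centers and ending in $Q$ gives $3TJ^\star\le1-(T-1)m/(2M)$. The gap is at least $m/(24k^{1/n})$, so $N\ge(m/(24\varepsilon))^n$. ∎

## VIII. Conclusion

For uniformly locally controllable plants with small noise and a repeatable initial run, the exponential growth of Lipschitz tubes does not limit safe learning. One scheme matches every slightly more cautious competitor, up to $\varepsilon+O(\bar w)$, in $O(T+\varepsilon^{-d})$ trials when $d\ge2$, and this order is optimal. Without controllability, exponentially many trials can be necessary even for stable linear plants.

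The constants are large, and the scheme requires dynamic programming over the state space. Finding tractable approximations that keep the linear dependence on $T$ remains open.

## References

[1] D. A. Bristow, M. Tharayil, and A. G. Alleyne, "A survey of iterative learning control," *IEEE Control Systems Magazine*, vol. 26, no. 3, 2006.

[2] D. Liao-McPherson, E. C. Balta, A. Rupenyan, and J. Lygeros, "On robustness in optimization-based constrained iterative learning control," *IEEE Control Systems Letters*, vol. 6, 2022.

[3] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Transactions on Automatic Control*, vol. 63, no. 7, 2018.

[4] R. Zuliani, E. C. Balta, A. Rupenyan, and J. Lygeros, "Iterative learning predictive control for constrained uncertain systems," arXiv preprint, March 2025.

[5] M. Prajapat, J. Köhler, M. N. Zeilinger, and A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650, 2025.

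[6] Y. As et al., "ActSafe: Active exploration with safety constraints for reinforcement learning," *ICLR*, 2025.

[7] L. Vignola, B. D. Lee, M. Prajapat, M. Wendl, M. Zeilinger, A. Krause, and Y. As, "Sampling-based safe reinforcement learning," arXiv:2605.19469, 2026.

[8] Y. Yang, Z. Zheng, and S. E. Li, "On the equilibrium between feasible zone and uncertain model in safe exploration," arXiv:2602.00636, 2026.

[9] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," *ICML*, 2015.

[10] M. Milanese and C. Novara, "Set membership identification of nonlinear systems," *Automatica*, vol. 40, no. 6, 2004.

[11] D. P. Bertsekas and I. B. Rhodes, "On the minimax reachability of target sets and target tubes," *Automatica*, vol. 7, no. 2, 1971.

[12] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, 2002.

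[13] S. Kakade, M. Kearns, and J. Langford, "Exploration in metric state spaces," *ICML*, 2003.

[14] R. Tedrake, I. R. Manchester, M. Tobenkin, and J. W. Roberts, "LQR-trees: Feedback motion planning via sums-of-squares verification," *International Journal of Robotics Research*, vol. 29, no. 8, 2010.

[15] T. Salimans and R. Chen, "Learning Montezuma's Revenge from a single demonstration," arXiv:1812.03381, 2018.

[16] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Transactions on Automatic Control*, vol. 45, no. 12, 2000.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, vol. 40, 1934.

## Appendix: Proof of Theorem 1

We study one fixed data set at which $\mathcal P_{\max}$ has a small value. The argument has five parts.

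1. Lemmas 3–5 give estimates in which errors are amplified over at most $2\nu+1$ steps.
2. Lemma 6 shows that an accessible segment with a thin safe tube is already close to the data.
3. Lemma 7 extends this closeness to a neighborhood of fixed radius.
4. Lemma 8 gives a thin safe tube around any run certifiable from runs with such neighborhoods. Alternating Lemmas 7 and 8 handles every attainable run with no loss of radius.
5. Lemma 9 bounds the cost by the value of $\mathcal P_{\rm sum}$, and a packing argument counts the trials.

The policies constructed below depend on the true $f$. They serve only as candidates in the three optimization problems, so the algorithm need not identify them.

Set $\Lambda=2L^{2\nu+1}$, enlarge $\kappa$ so that $\kappa\ge\Lambda$, and let $K=2\kappa\Lambda$. Define

$$
r=\frac{\delta}{2\kappa L},\quad
\rho=\frac{\gamma r}{8\kappa L},\quad
\rho_0=\frac{\rho}{(2L)^\nu},\quad
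\rho_1=\frac{\rho_0}{4K^2},\quad
\rho_2=\frac{\rho_1}{\kappa L},\quad
\eta=\frac{\rho_2}{15K^3}.
$$

The constant $c$ of Theorem 1 is defined by $\eta=c\gamma\delta$. Throughout the Appendix,

$$
\bar w\le\sigma\le\eta,\qquad 11\Lambda K\eta\le\rho_0\le\rho\le r\le\delta/2 .
$$

### A. Estimates on short windows

**Lemma 3** (Replay). Let $\tilde z$ be a segment and $z$ a play on $[s,s']$, with $s'-s\le2\nu+1$. Suppose $\|z(s)-\tilde z(s)\|\le e$ and $u(t)=\tilde u(t)$ for $s<t<s'$. Then, for $t\in[s,s']$,

$$
\|z(t)-\tilde z(t)\|\le\Lambda\Big(e+\bar w+\max_{s\le\tau<t}\min\{\xi_\tau(z(\tau)),\xi_\tau(\tilde z(\tau))\}\Big).
$$

*Proof.* Iterate (2) and use $\sum_{i=1}^{2\nu+1}L^i\le\Lambda$. ∎

For $\nu\le t<T$, define the window $I_t=[t-\nu,\min\{T,t+1+\nu\}]$.

**Lemma 4** (Steering). Let $z$ be a segment lying in $\mathcal Y^\delta$.

1. Suppose that $z$ is defined on $[s,s']$ with $s'-s\le\nu$, and $\|a-x(s)\|\le e\le\delta$. Some segment on $[s,s']$ starts at $a$ and is within $\kappa e$ of $z$. If $s'-s=\nu$, it ends at $x(s')$.
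2. Suppose that $z$ is defined on $I_t$, and $\|\zeta-z(t)\|\le e\le\delta/L$. Some segment on $I_t$ passes through $\zeta$ at time $t$ and is within $\kappa Le$ of $z$. It has the same initial state as $z$, and the same final state unless $I_t$ ends at $T$.

*Proof.* For length $\nu$, the first claim is Assumption 3. For a shorter segment, reuse its inputs and noise, which gives a deviation of at most $L^\nu e\le\kappa e$.

For the second claim, use Assumption 3 on $[t-\nu,t]$ to reach the state component of $\zeta$. Apply the input component of $\zeta$ with the original noise. The next state is within $Le$ of $x(t+1)$, and the first claim completes the segment. ∎

Given a segment $z'$ on $[s,s']$ lying in $\mathcal Y^\delta$, its *tracking policy* works in blocks. At each time $t_i=s+i\nu<s'$, it applies Lemma 4(1) to the measured state and the restriction of $z'$ to $[t_i,\min\{t_{i+1},s'\}]$. It then uses the inputs of the resulting segment $\tilde z$ on that block.

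**Lemma 5** (Tracking). A play of the tracking policy with $\|x(s)-x'(s)\|\le e$ satisfies

$$
\|z(t)-z'(t)\|\le K\Big(e+\bar w+\max_{\max\{s,t-2\nu\}\le\tau<t}\xi_\tau(z(\tau))\Big), \tag{7}
$$

and the policy is well defined, for as long as the right side remains at most $\delta$. If $z'$ is a run and $x(0)\in\mathcal X_0$, then also

$$
\xi_t(z(t))\le2K\big(\bar w+\beta(z')\big)\quad\text{for }t<\nu,\qquad \beta(z'):=\max_{\tau<\nu}\xi_\tau(z'(\tau)). \tag{8}
$$

*Proof.* Let $e_i=\|x(t_i)-x'(t_i)\|$. On a full block, $\tilde z$ ends on $z'$. For $i\ge1$, Lemma 3 therefore gives

$$
e_i\le\Lambda\Big(\bar w+\max_{t_{i-1}\le\tau<t_i}\xi_\tau(z(\tau))\Big).
$$

This is at most the right side of (7) at $t_i$, so $e_i\le\delta$ and the next block is defined. Within block $i$, the error is at most $\kappa e_i+\Lambda(\bar w+\max_{t_i\le\tau<t}\xi_\tau(z(\tau)))$. Together these bounds prove (7).

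For (8), we have $e_0\le2\bar w$. On the first block, the novelty of $\tilde z$ is thus at most $\beta(z')+2\kappa\bar w$. By Lemma 3, that of $z$ is at most

$$
(1+\Lambda)(\beta(z')+2\kappa\bar w)+\Lambda\bar w\le2K(\bar w+\beta(z')).\qquad\blacksquare
$$

### B. The data surround every attainable run

A point $z$ is *covered* at time $t$ if $\xi_t(z)\le5K\eta$. A segment on $[s,s']$ is covered if its points at times $s\le t<s'$ are covered. A run $z$ is *explored* if it is covered and every point of $\mathcal B(z(t),r)$ is covered for $\nu\le t<T$.

In this subsection we assume $\omega_k<\eta$.

**Lemma 6.** Let $z'$ be a segment on $[s,s']$ lying in $\mathcal Y^\delta$, with $x'(s)\in\mathcal X_s$. If $\mathcal B(z'(t),4K\eta)\subseteq\mathcal S_t$ for $s\le t<s'$, then $z'$ is covered.

*Proof.* Suppose that $\xi_{t^*}(z'(t^*))>5K\eta$ for some $t^*\in[s,s'-1]$. Consider the plan that starts at $s$ and tracks $z'$ up to and including the first time at which the novelty of the play exceeds $\eta$.

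The initial error is at most $2\eta$. Up to and including that time, (7) gives $\|z(t)-z'(t)\|\le4K\eta$, so $z(t)\in\mathcal S_t$. That time is at most $t^*$, because a point within $4K\eta$ of $z'(t^*)$ has novelty above $K\eta$.

Afterward, the plan chooses inputs that remain in $\mathcal S$. It is safe, and each of its plays reaches novelty above $\eta$. Hence $\omega_k\ge\eta$, a contradiction. ∎

**Lemma 7** (Enlarging the tube). Let $z^\circ$ be a run lying in $\mathcal Y$. Suppose that either $z^\circ=z_0$, or $\mathcal B(z^\circ(t),4K\eta)\subseteq\mathcal S_t$ for all $t<T$. Then $z^\circ$ is explored.

*Proof.* The run is covered, in the first case because it belongs to the data and in the second by Lemma 6. We show, by backward induction on $t\in[\nu,T-1]$, that every $\zeta\in\mathcal B(z^\circ(t),r)$ is covered and belongs to $\mathcal S_t$. Write $I_t=[s,s']$.

Divide the line from $z^\circ(t)$ to $\zeta$ into $M$ equal steps of length at most $\eta/(\kappa L)$. Let $z^{[0]}$ be the restriction of $z^\circ$ to $I_t$. Applying Lemma 4(2) once per step gives segments $z^{[1]},\dots,z^{[M]}$ with $z^{[M]}(t)=\zeta$, and with the following properties:

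- Consecutive segments are within $\eta$ of each other.
- Each is within $\kappa Lr=\delta/2$ of $z^\circ$, which justifies every application of Lemma 4.
- Each starts at $x^\circ(s)$, and ends at $x^\circ(s')$ if $s'<T$.

We claim that if $z^{[i]}$ is covered, then

$$
\mathcal B(z^{[i]}(\tau),5K\eta)\subseteq\mathcal S_\tau,\qquad s\le\tau<s'. \tag{9}
$$

Start at any point of this ball and apply the remaining inputs of $z^{[i]}$. By Lemma 3, every play stays within $11\Lambda K\eta\le r$ of $z^{[i]}$, and thus lies in $\mathcal Y^\delta\subseteq\mathcal Z$. If $s'=T$, it ends in $\mathcal V_T$. If $s'<T$, it ends in $\mathcal B(x^\circ(s'),r)$, which is contained in $\mathcal V_{s'}$ by the induction hypothesis. This proves (9).

By (9), the balls of radius $4K\eta$ around $z^{[i+1]}$ lie in $\mathcal S$. If $z^\circ=z_0$, this segment starts in $\mathcal X_s$ and Lemma 6 applies to it. Otherwise, prepend the part of $z^\circ$ before time $s$ and apply Lemma 6 from time $0$. In both cases $z^{[i+1]}$ is covered.

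Since $z^{[0]}$ is covered, so is $z^{[M]}$. Thus $\zeta$ is covered, and (9) gives $\zeta\in\mathcal S_t$. ∎

**Lemma 8** (Transferring a certificate). If $z^\circ$ is certifiable from explored runs $z^0,\dots,z^{j-1}$, then $\mathcal B(z^\circ(t),\rho_0)\subseteq\mathcal S_t$ for all $t<T$.

*Proof.* Use the sets of Section III-C, and let $\xi^*_t(z)=\min_{i<j}\|Ez-Ez^i(t)\|$. By Lemma 2, it suffices to show $\mathcal S_t^*\oplus\mathcal B(\rho_0)\subseteq\mathcal S_t$.

*Step 1: comparing successors.* For all $z,z^*$ and $x'\in\Gamma_t(z)$, we claim that

$$
\operatorname{dist}\big(x',\Gamma^*_t(z^*)\big)\le\big[L(\|z-z^*\|+6K\eta)-\gamma\,\xi^*_t(z^*)\big]_+ . \tag{10}
$$

Each $Ez^i(t)$ is within $5K\eta$ of a data point. Applying (3) to that data point gives

$$
\begin{aligned}
&\|x'-g_t(z^*)-w^\circ(t)-f_t(Ez^i(t))\|\\
&\quad\le m\|Ez^*-Ez^i(t)\|+(L_g+m)\|z-z^*\|+10mK\eta+4\bar w\\
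&\quad\le(m+\gamma)\|Ez^*-Ez^i(t)\|+L(\|z-z^*\|+6K\eta)-\gamma\,\xi_t^*(z^*).
\end{aligned}
$$

In the $\infty$-norm, the distance to a nonempty intersection of finitely many cubes is the largest of the distances to the cubes. This proves (10).

*Step 2: times $t\ge\nu$.* We prove by backward induction that

$$
\mathcal V_t^*\oplus\mathcal B(\rho)\subseteq\mathcal V_t,\qquad \nu\le t\le T. \tag{11}
$$

This holds at $T$, since $\rho\le\delta$. Let $\nu\le t<T$, $x^*(t)\in\mathcal V_t^*$, $\|x-x^*(t)\|\le\rho$ and $t'=\min\{T,t+\nu\}$.

The true successor under the noise $w^\circ$ belongs to $\Gamma^*$. We can therefore extend $x^*(t)$ to a segment $z^*$ on $[t,t']$ that stays in $\mathcal S^*\subseteq\mathcal Y$ and ends in $\mathcal V^*_{t'}$. Lemma 4(1) gives a segment $\tilde z$ from $x$ within $\kappa\rho$ of $z^*$, which ends at $x^*(t')$ if $t'<T$. Apply its inputs from $x$.

Let $\tau^*$ be the first $\tau\in[t,t'-1]$ with $\xi^*_\tau(z^*(\tau))>r/2$, and let $\tau^*=t'$ if there is none. For $t\le\tau<\tau^*$, the point $E\tilde z(\tau)$ is within $r/2+\kappa\rho\le r$ of some $Ez^i(\tau)$. That run is explored and novelty depends only on $Ez$, so $\tilde z(\tau)$ is covered. By Lemma 3, every play satisfies

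$$
\|z(\tau)-\tilde z(\tau)\|\le6\Lambda K\eta\le\rho,\qquad\|z(\tau)-z^*(\tau)\|\le2\kappa\rho\le\delta
$$

for $t\le\tau\le\tau^*$. In particular, it respects the constraints up to $\tau^*$. There are three cases.

- If $\tau^*<t'$, then $L(2\kappa\rho+6K\eta)\le3\kappa L\rho<\gamma r/2$. By (10) and the induction hypothesis,
$$
x(\tau^*+1)\in\Gamma^*_{\tau^*}(z^*(\tau^*))\subseteq\mathcal V^*_{\tau^*+1}\subseteq\mathcal V_{\tau^*+1}.
$$
- If $\tau^*=t'<T$, the play ends within $\rho$ of $x^*(t')$, and hence in $\mathcal V_{t'}$.
- If $\tau^*=t'=T$, it ends in $\mathcal Y_T^\delta\subseteq\mathcal V_T$.

In each case $x\in\mathcal V_t$, which proves (11).

*Step 3: all times.* Suppose that $\mathcal V^*_{t+1}\oplus\mathcal B(\varrho)\subseteq\mathcal V_{t+1}$ with $2L\rho_0\le\varrho\le\rho$. If $z$ is within $\varrho/(2L)$ of some $z^*\in\mathcal S^*_t$, then $z\in\mathcal Z_t$, and the right side of (10) is at most $\varrho/2+6LK\eta\le\varrho$. Hence

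$$
\mathcal S^*_t\oplus\mathcal B(\varrho/(2L))\subseteq\mathcal S_t,\qquad
\mathcal V^*_t\oplus\mathcal B(\varrho/(2L))\subseteq\mathcal V_t .
$$

For $t\ge\nu$, apply this once to (11). Then apply it successively at $t=\nu-1,\dots,0$. The resulting radius is always at least $\rho/(2L)^\nu=\rho_0$. ∎

**Proposition 4.** If $\omega_k<\eta$, then every attainable run is explored at trial $k$ and at all later trials.

*Proof.* We use induction along a sequence as in Definition 1. The run $z_0$ is explored by Lemma 7. Each later run lies in $\mathcal Y$, since $f'=f$ is allowed. By Lemma 8 it has a safe tube of radius $\rho_0\ge4K\eta$, so it is explored by Lemma 7. New data only decrease novelty. ∎

### C. Bounding the cost

**Lemma 9.** Let $z^\circ$ be a run lying in $\mathcal Y$ that is explored at trial $k$. Then

$$
\bar J_k\le J(z^\circ)+C_1(\bar w+\Omega_k/T),
$$

where $C_1$ depends only on $K$ and $\nu$.

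*Proof. Step 1: nearby runs can be tracked safely.* Let $z'$ be a run within $e\le\rho_1$ of $z^\circ$, and put $b=2K(6K\eta+e)$. Consider any play of the tracking policy of $z'$ from $\mathcal X_0$. If its novelty is at most $b$ before time $t$, then (7) gives

$$
\|z(t)-z^\circ(t)\|\le e+K(3\eta+b)\le3K^2e+\rho_2\le\rho_0 . \tag{12}
$$

If $t<T$, the novelty at time $t$ is then also at most $b$. For $t\ge\nu$, this holds because $z^\circ$ is explored. For $t<\nu$, it follows from (8) and $\beta(z')\le5K\eta+e$. By induction, (12) holds at all times, so the tracking policy is a safe plan with $s=0$. Summing (7) gives

$$
\sum_{t=0}^T\|z(t)-z'(t)\|\le6KT\bar w+2\nu K\sum_{t<T}\xi_t(z(t)). \tag{13}
$$

*Step 2: nearby runs have small total novelty.* By the definition of $\Omega_k$, the infimum of $\sum_t\xi_t(z(t))$ over the plays of this plan is at most $\Omega_k$. Since novelty is $1$-Lipschitz, (13) implies

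$$
\sum_{t<T}\xi_t(z'(t))\le\Sigma:=(1+2\nu K)\Omega_k+6KT\bar w. \tag{14}
$$

In particular, $\beta(z^\circ)\le\Sigma$.

For $\nu\le t<T$, let $\zeta(t)$ maximize $\xi_t$ over $\mathcal B(z^\circ(t),\rho_2)$. For the times $t$ in one residue class modulo $2\nu+1$, the windows $I_t$ meet only at endpoints. Lemma 4(2) therefore gives a single run through all the corresponding points $\zeta(t)$, within $\kappa L\rho_2=\rho_1$ of $z^\circ$. Applying (14) to each class yields

$$
\sum_{\nu\le t<T}\xi_t(\zeta(t))\le(2\nu+1)\Sigma .
$$

*Step 3: all plays have small error.* Now track $z^\circ$ itself. By (12) with $e=0$, every play is within $\rho_2$ of $z^\circ$. By Step 2 and (8), its total novelty is at most

$$
(2\nu+1)\Sigma+2\nu K(\bar w+\Sigma).
$$

Substituting into (13) gives $\sum_t\|z(t)-z^\circ(t)\|\le C_1(T\bar w+\Omega_k)$. The claim follows because each $\ell_t$ is $1$-Lipschitz. ∎

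### D. Counting the trials

*Proof of Theorem 1.* A subset of $\mathbb R^d$ of diameter at most $D$ contains at most $(1+D/h)^d$ points at mutual distance at least $h$. Let

$$
v_j(t)=\xi_{j,t}(z_{j+1}(t))\le D
$$

be the novelty realized in trial $j+1$. For fixed $t$, the point $Ez_0(t)$ and the points $Ez_{j+1}(t)$ with $v_j(t)\ge h$ are at mutual distance at least $h$. Hence

$$
\#\{j:v_j(t)\ge h\}\le(1+D/h)^d-1. \tag{15}
$$

From the switching time of its plan onward, each executed run is a play of that plan. Thus $\max_tv_j(t)\ge\omega_j$ for even $j$, and $\sum_tv_j(t)\ge\Omega_j$ for odd $j$.

Let $P=(1+D/\eta)^d$. By (15), at most $T(P-1)$ even indices have $\omega_j\ge\eta$. So some even $k_0\le2T(P-1)$ has $\omega_{k_0}<\eta$. By Proposition 4 and Lemma 9,

$$
\bar J_j\le J^\star+C_1(\bar w+\Omega_j/T)\qquad\text{for all }j\ge k_0. \tag{16}
$$

Now let $k\ge4TP$. By (15), the $i$-th largest of $v_0(t),\dots,v_{k-1}(t)$ is at most $2Di^{-1/d}$. Therefore

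$$
\sum_{j<k}\sum_{t<T}v_j(t)\le2TD\,k\,\psi_d(k).
$$

Since $k_0\le k/2-2$, the interval $[k_0,k-1]$ contains at least $k/4$ odd indices. One of them has $\Omega_j\le8TD\psi_d(k)$. By (16) and Proposition 3,

$$
\bar J_k\le\bar J_j\le J^\star+8C_1\big(\bar w+D\psi_d(k)\big).\qquad\blacksquare
$$

*Proof of Remark 1.* Lemma 1 and (3) hold for pooled measurements, so Lemmas 3–9 are unchanged. Each even $j$ with $\omega_j\ge\eta$ now adds a point at distance at least $\eta$ from all data of earlier trials, at all times. Hence $k_0\le2(P-1)$. Pooling only decreases novelty, so (15) still holds, and the remaining argument applies for $k\ge4P$. ∎
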